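# Geometric convergence of the operator conjugate gradient method by a change of signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Gilles and Townsend for the preconditioned conjugate gradient method applied to a self-adjoint two-point boundary value problem. The coefficients are bounded, the leading one is uniformly positive, and the zeroth-order one is nonnegative. The preconditioner is bounded, preconditions the Laplacian, and has the solution in its range; this last condition is implicit in the original proof and is necessary for convergence. We form a weighted sum of the errors, reverse every other sign, and compare the two energy norms. This gives the classical bound with no loss in the rate or the constant. The argument needs no minimization over a Krylov subspace, spectral theory, or polynomial approximation.

## 1. Introduction

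The conjugate gradient (CG) method [5] solves a symmetric positive definite problem by generating orthogonal residuals and conjugate search directions. Gilles and Townsend [4] apply it, without discretization, to the boundary value problem (BVP)

$$
\mathcal Lu=-(au')'+cu=f\quad\text{on }\Omega=(-1,1),\qquad u(\pm1)=0. \tag{1.1}
$$

Throughout, functions are real-valued, $a,c\in L^\infty(\Omega)$, $a_0=\operatorname{ess\,inf}a>0$, $c\ge0$, and $f\in L^2(\Omega)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and set

$$
\mathcal B[\phi,\psi]=\int_{-1}^1(a\phi'\psi'+c\phi\psi)\,dx,\qquad \|\phi\|_{\mathcal L}^2=\mathcal B[\phi,\phi].
$$

The solution $u\in\mathcal H_0^1(\Omega)$ is defined by $\mathcal B[u,\psi]=\langle f,\psi\rangle$ for all $\psi\in\mathcal H_0^1(\Omega)$.

The main result of [4] (Theorem 2.6 and Corollary 2.8 there) says that a suitable operator preconditioner gives (1.1) a finite, explicitly bounded condition number $\kappa$, and that the CG iterates then satisfy

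$$
\|u-u_k\|_{\mathcal L}\le2\rho^k\|u\|_{\mathcal L},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.2}
$$

Bounding $\kappa$ takes one line. The work lies in (1.2), for which [4] refers to the proof for matrices. Once the orthogonality relations of the CG method are known, that proof has three further stages:

1. **Optimality.** The $k$th error is shown to be the smallest of the functions $P(\mathcal T)e_0$ with $\deg P\le k$ and $P(0)=1$. Here $\mathcal T$ is the preconditioned operator and $e_0$ is the initial error.
2. **Spectral theory.** The energy norm of $P(\mathcal T)$ is bounded by the maximum of $|P|$ on an interval containing the spectrum.
3. **Approximation.** Chebyshev polynomials are constructed, mapped to that interval, bounded on it, and evaluated outside it.

In this paper we remove all three stages. They are replaced by two uses of the Cauchy–Schwarz inequality, a geometric sum, and Pythagoras' theorem.

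The bound (1.2) dates from the 1960s. See Meinardus [11] and Kaniel [7] for matrices, and Daniel [2] for operators on a Hilbert space. Málek and Strakoš [10] develop the Hilbert space setting for differential equations.

The closest earlier work consists of analyses of the CG method that avoid polynomials. A short argument in the tradition of Nemirovsky and Yudin [12], presented in [1, Thm. 5.4], uses orthogonal residuals to show that $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations give relative accuracy $\epsilon$. Karimi and Vavasis [8, 9] use potential functions, and Diakonikolas and Orecchia [3] use an approximate duality gap. None of these arguments gives (1.2). In particular, the factor per step for the squared error in [3, 8, 9] is at best $1-\kappa^{-1/2}$, whereas $\rho^2=1-4\kappa^{-1/2}+\mathcal O(\kappa^{-1})$.

Our idea can be seen in the first step of the CG method for a matrix $A$ with condition number $\kappa>1$. The residuals $Ae_0$ and $Ae_1$ are orthogonal, so $A(e_0+te_1)$ and $A(e_0-te_1)$ have the same length for every real $t$. This forces

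$$
\|e_0+te_1\|_A^2\le\kappa\|e_0-te_1\|_A^2 .
$$

Since $\|e_0\pm te_1\|_A^2=\|e_0\|_A^2+(t^2\pm2t)\|e_1\|_A^2$, the choice $t=\frac{\kappa+1}{\kappa-1}$ gives Kantorovich's bound $\|e_1\|_A\le\frac{\kappa-1}{\kappa+1}\|e_0\|_A$.

Comparing the sum and difference of two orthogonal vectors is a familiar route to the Wielandt and Kantorovich inequalities (for which see [6, Sec. 7.4]). Summing orthogonal residuals is the idea behind [1, 12]. What we add is that one change of signs, in a suitably weighted sum of all the errors, gives the full $k$-step bound. We are not aware of an earlier proof along these lines.

Section 2 contains the complete proof. In section 3 we compare our hypotheses with those of [4].

## 2. The operator CG method and its convergence

The material in subsections 2.1 and 2.2 is standard and is also needed by the classical proof. We include the arguments so that no result of [4] is assumed. The new argument is in subsection 2.3.

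### 2.1. The preconditioned operator

Given a linear operator $\mathcal R$ on $L^2(\Omega)$, let $\mathcal W_0=\{\phi\in L^2(\Omega):\mathcal R\phi\in\mathcal H_0^1(\Omega)\}$. We make two assumptions.

**Assumption 2.1.** The operator $\mathcal R$ is bounded on $L^2(\Omega)$ and takes values in $\mathcal H^1(\Omega)$. For some $0<\gamma_0\le\gamma_1<\infty$,

$$
\gamma_0\|\phi\|^2\le\|(\mathcal R\phi)'\|^2\le\gamma_1\|\phi\|^2,\qquad\phi\in L^2(\Omega).
$$

**Assumption 2.2.** The solution of (1.1) is $u=\mathcal Rv$ for some $v\in\mathcal W_0$.

The preconditioner used in practice in [4] is $(\mathcal J\phi)(x)=\int_{-1}^x\phi(s)\,ds$. It satisfies both assumptions for every $f$, with $\gamma_0=\gamma_1=1$ and $v=u'$.

By Assumption 2.1, $\mathcal R$ is continuous into $\mathcal H^1(\Omega)$. Hence $\mathcal W_0$, the common kernel of the two functionals $\phi\mapsto(\mathcal R\phi)(\pm1)$, is a closed nonzero subspace of $L^2(\Omega)$. Let $\Pi$ be the orthogonal projection onto it. For $\phi,\psi\in\mathcal W_0$, put

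$$
\langle\phi,\psi\rangle_{\mathcal T}=\mathcal B[\mathcal R\phi,\mathcal R\psi],\qquad\|\phi\|_{\mathcal T}=\|\mathcal R\phi\|_{\mathcal L}.
$$

Let $m$ and $M$ be the infimum and supremum of $\|\phi\|_{\mathcal T}^2$ over $\phi\in\mathcal W_0$ with $\|\phi\|=1$. The condition number is $\kappa=M/m$. As in [4], bounding $a$ and $c$ under the integral gives

$$
\gamma_0a_0\|\phi\|^2\le\|\phi\|_{\mathcal T}^2\le\left(\gamma_1\|a\|_\infty+\|c\|_\infty\|\mathcal R\|_{\rm op}^2\right)\|\phi\|^2,\qquad\phi\in\mathcal W_0, \tag{2.1}
$$

where $\|\mathcal R\|_{\rm op}$ is the norm of $\mathcal R:\mathcal W_0\to L^2(\Omega)$. Thus $0<m\le M<\infty$, and $\langle\cdot,\cdot\rangle_{\mathcal T}$ is an inner product.

The preconditioned operator $\mathcal T=\Pi\mathcal R^*\mathcal L\mathcal R:\mathcal W_0\to\mathcal W_0$ is understood weakly. That is, it is defined through the Riesz representation theorem by

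$$
\langle\mathcal T\phi,\psi\rangle=\langle\phi,\psi\rangle_{\mathcal T},\qquad\phi,\psi\in\mathcal W_0.
$$

Integration by parts shows that this agrees with the literal composition whenever $\mathcal L\mathcal R\phi\in L^2(\Omega)$. For $\psi\in\mathcal W_0$ we have $\langle\mathcal Tv,\psi\rangle=\mathcal B[u,\mathcal R\psi]=\langle f,\mathcal R\psi\rangle$, so

$$
\mathcal Tv=\Pi\mathcal R^*f. \tag{2.2}
$$

### 2.2. The iteration and its orthogonality relations

**Algorithm 2.1 (preconditioned CG).** Set $v_0=0$ and $r_0=p_0=\Pi\mathcal R^*f$. For $k=0,1,\ldots$, while $r_k\ne0$, compute

$$
\begin{aligned}
\alpha_k&=\|r_k\|^2/\|p_k\|_{\mathcal T}^2, & v_{k+1}&=v_k+\alpha_kp_k, & r_{k+1}&=r_k-\alpha_k\mathcal Tp_k,\\
\beta_k&=\|r_{k+1}\|^2/\|r_k\|^2, & p_{k+1}&=r_{k+1}+\beta_kp_k.
\end{aligned}
$$

If $r_k=0$, set $v_j=v_k$ for all $j>k$. The approximate solutions are $u_k=\mathcal Rv_k$.

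When $\mathcal R^*f\in\mathcal W_0$, as is required in [4, Alg. 2.3], the two algorithms coincide. The following relations are due to Hestenes and Stiefel [5].

**Lemma 2.3.** *Under Assumption 2.1, if $r_0,\ldots,r_{k-1}$ are nonzero, then the first $k$ steps of Algorithm 2.1 are well defined and*

$$
\langle r_j,p_i\rangle=\langle r_j,r_i\rangle=\langle p_j,p_i\rangle_{\mathcal T}=0,\qquad0\le i<j\le k.
$$

*Proof.* There is nothing to prove for $k=0$. Suppose that the statement holds for $k$ and that $r_k\ne0$. Then $\langle r_k,p_k\rangle=\|r_k\|^2$, so $p_k\neq0$ and $\alpha_k>0$. For $i\le k$,

$$
\langle r_{k+1},p_i\rangle=\langle r_k,p_i\rangle-\alpha_k\langle p_k,p_i\rangle_{\mathcal T}=0,
$$

by induction if $i<k$ and by the choice of $\alpha_k$ if $i=k$. Since $r_i\in{\rm Span}\{p_0,\ldots,p_i\}$, also $\langle r_{k+1},r_i\rangle=0$. Finally, $\alpha_i\mathcal Tp_i=r_i-r_{i+1}$ gives

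$$
\alpha_i\langle p_{k+1},p_i\rangle_{\mathcal T}=\langle r_{k+1},r_i-r_{i+1}\rangle+\alpha_i\beta_k\langle p_k,p_i\rangle_{\mathcal T}.
$$

Both terms vanish if $i<k$. If $i=k$, their sum is $-\|r_{k+1}\|^2+\beta_k\|r_k\|^2=0$. ∎

Write $e_j=v-v_j$ for the errors and $d_j=e_j-e_{j+1}=\alpha_jp_j$ for the steps. By (2.2) and the recurrences, $\mathcal Te_j=r_j$. In particular, $\langle e_k,d_i\rangle_{\mathcal T}=\alpha_i\langle r_k,p_i\rangle$. Lemma 2.3 therefore gives two facts:

- **(O1)** The functions $\mathcal Te_0,\ldots,\mathcal Te_k$ are mutually orthogonal in $\langle\cdot,\cdot\rangle$.
- **(O2)** The functions $d_0,\ldots,d_{k-1},e_k$ are mutually orthogonal in $\langle\cdot,\cdot\rangle_{\mathcal T}$.

### 2.3. Convergence by a change of signs

The condition number enters only through the following observation.

**Lemma 2.4.** *Under Assumption 2.1, if $\phi,\psi\in\mathcal W_0$ and $\|\mathcal T\phi\|=\|\mathcal T\psi\|$, then $\|\phi\|_{\mathcal T}\le\sqrt\kappa\,\|\psi\|_{\mathcal T}$.*

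*Proof.* The Cauchy–Schwarz inequality, used once in each inner product, gives

$$
\begin{aligned}
\|\phi\|_{\mathcal T}^2&=\langle\mathcal T\phi,\phi\rangle\le\|\mathcal T\phi\|\,\|\phi\|\le m^{-1/2}\|\mathcal T\phi\|\,\|\phi\|_{\mathcal T},\\
\|\mathcal T\psi\|^2&=\langle\psi,\mathcal T\psi\rangle_{\mathcal T}\le\|\psi\|_{\mathcal T}\|\mathcal T\psi\|_{\mathcal T}\le M^{1/2}\|\psi\|_{\mathcal T}\|\mathcal T\psi\|.
\end{aligned}
$$

Hence $\sqrt m\,\|\phi\|_{\mathcal T}\le\|\mathcal T\phi\|=\|\mathcal T\psi\|\le\sqrt M\,\|\psi\|_{\mathcal T}$. ∎

**Theorem 2.5.** *Let $a,c\in L^\infty(\Omega)$ with $a_0=\operatorname{ess\,inf}a>0$ and $c\ge0$, let $f\in L^2(\Omega)$, and suppose that Assumptions 2.1 and 2.2 hold. Then*

$$
\kappa\le\frac{\gamma_1\|a\|_\infty+\|c\|_\infty\|\mathcal R\|_{\rm op}^2}{\gamma_0a_0},
$$

*and, with $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the iterates of Algorithm 2.1 satisfy*

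$$
\|u-u_k\|_{\mathcal L}\le\frac{2\rho^k}{1+\rho^{2k}}\|u\|_{\mathcal L}\le2\rho^k\|u\|_{\mathcal L},\qquad k\ge0. \tag{2.3}
$$

*Proof.* The bound on $\kappa$ follows from (2.1). For (2.3), note that $\|u-u_j\|_{\mathcal L}=\|e_j\|_{\mathcal T}$. We may assume that $k\ge1$ and $e_k\ne0$, so that the algorithm has not stopped. For real $z\ne0$, define

$$
w(z)=\sum_{|j|<k}z^je_{|j|}+\frac{z^k+z^{-k}}2\,e_k,\qquad F(z)=\|(1-z)w(z)\|_{\mathcal T}^2 .
$$

Replacing $z$ by $-z$ multiplies the coefficient of $e_j$ in $w(z)$ by $(-1)^j$. Thus $\|\mathcal Tw(z)\|=\|\mathcal Tw(-z)\|$ by (O1). If $\rho<z<1$, then $\sqrt\kappa\,(1-z)\le1+z$, so Lemma 2.4 gives

$$
F(z)\le F(-z),\qquad\rho<z<1. \tag{2.4}
$$

Now substitute $e_j=d_j+\cdots+d_{k-1}+e_k$ into $w(z)$. Since $(1-z)\sum_{|i|\le j}z^i=z^{-j}-z^{j+1}$, we obtain

$$
(1-z)w(z)=\sum_{j=0}^{k-1}\left(z^{-j}-z^{j+1}\right)d_j+(1+z)s\,e_k,\qquad s=\frac{z^{-k}-z^k}2 .
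$$

The last coefficient arises as $z^{1-k}-z^k+\tfrac12(1-z)(z^k+z^{-k})=(1+z)s$.

By (O2), the terms on the right are orthogonal. As a function of $z$, the odd part of $(z^{-j}-z^{j+1})^2$ is $-2z$ for every $j$. The odd part of $(1+z)^2s^2$ is $2zs^2$, because $s^2$ is even. Also by (O2), $\sum_{j<k}\|d_j\|_{\mathcal T}^2=\|e_0\|_{\mathcal T}^2-\|e_k\|_{\mathcal T}^2$. Therefore

$$
F(z)-F(-z)=4z\Big(s^2\|e_k\|_{\mathcal T}^2-\sum_{j=0}^{k-1}\|d_j\|_{\mathcal T}^2\Big)=4z\Big((1+s^2)\|e_k\|_{\mathcal T}^2-\|e_0\|_{\mathcal T}^2\Big).
$$

Since $1+s^2=\tfrac14(z^{-k}+z^k)^2$, inequality (2.4) says exactly that

$$
\|e_k\|_{\mathcal T}\le\frac{2z^k}{1+z^{2k}}\|e_0\|_{\mathcal T},\qquad\rho<z<1.
$$

Letting $z$ decrease to $\rho$ proves (2.3), including the case $\rho=0$. ∎

The middle expression in (2.3) is the same one that the classical proof produces. The connection is that $\tfrac12(z^j+z^{-j})$ is the value of the $j$th Chebyshev polynomial at $\tfrac12(z+z^{-1})$. Here these numbers serve only as scalar weights, and no polynomial in $\mathcal T$ is formed.

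## 3. Comparison with the original hypotheses

Theorem 2.5 has two hypotheses that are used in [4] but are not displayed in the statements there. Neither can be dropped. It also omits some hypotheses that [4] does display.

### 3.1. Two implicit hypotheses

The first is $a_0>0$. In [4, Thm. 2.6] one reads $a(x)>0$, but the bound divides by $\inf|a|$, and pointwise positivity does not make $\kappa$ finite. For example, take $a=1-x^2$, $c=0$, and $\mathcal R=\mathcal J$. Then $\|\phi\|_{\mathcal T}^2=\int_{-1}^1a\phi^2\,dx$, and functions of zero mean supported near $x=1$ show that $m=0$.

The second is Assumption 2.2, which enters the proof of [4, Cor. 2.8] when $u$ is written as $\mathcal Rv$. It holds whenever the conclusion does.

**Proposition 3.1.** *Under Assumption 2.1, the iterates of Algorithm 2.1 for (1.1) satisfy $\|u-u_k\|_{\mathcal L}\to0$ if and only if Assumption 2.2 holds.*

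*Proof.* Sufficiency is Theorem 2.5. Conversely, suppose that $\|u-u_k\|_{\mathcal L}\to0$. Since $\sqrt m\,\|v_i-v_j\|\le\|u_i-u_j\|_{\mathcal L}$, the $v_k$ converge to some $v\in\mathcal W_0$. Then $\|\mathcal Rv-u_k\|_{\mathcal L}\le\sqrt M\,\|v-v_k\|\to0$, so $u=\mathcal Rv$. ∎

Assumption 2.2 does not follow from the requirements listed in [4, Sec. 2.2]. To see this, consider the isometry of $L^2(\Omega)$ and its adjoint given by

$$
(\mathcal U\phi)(x)=\phi(2|x|-1),\qquad(\mathcal U^*\psi)(x)=\tfrac12\left[\psi\!\left(\tfrac{x+1}2\right)+\psi\!\left(-\tfrac{x+1}2\right)\right].
$$

Both preserve $\mathcal H^1(\Omega)$, and $\mathcal U^*$ preserves $\mathcal H^2(\Omega)$. Hence $\mathcal R=\mathcal J\mathcal U$ satisfies Assumption 2.1 with $\gamma_0=\gamma_1=1$. Moreover, $\mathcal R$ and $\mathcal R^*$ map $L^2$ into $\mathcal H^1$ and $\mathcal H^1$ into $\mathcal H^2$, which is the smoothing requirement of [4]. For $f=\cos\pi x$, the function $\mathcal J^*f=-\pi^{-1}\sin\pi x$ is odd, so $\mathcal R^*f=0\in\mathcal W_0$. Every iterate is then zero, although $u\ne0$.

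### 3.2. Smoothing and general right-hand sides

Of the four smoothing properties just mentioned, we used only $\mathcal R:L^2(\Omega)\to\mathcal H^1(\Omega)$. We also did not assume that $\mathcal R^*f\in\mathcal W_0$, a restriction that [4, Sec. 2.5] handles with an ancillary problem. By (2.2), it is enough to project the initial residual, as in the Riesz map formulation of [10]. For $\mathcal R=\mathcal J$, this means subtracting from $\mathcal R^*f$ its mean value.

## Conclusion

Under Assumptions 2.1 and 2.2, the geometric convergence of the preconditioned CG method for (1.1) follows directly from its two orthogonality relations. Orthogonality of the residuals gives $F(z)\le F(-z)$. Orthogonality of the steps and the final error shows that this inequality is the classical error bound.
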